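# Sharp Noise Thresholds for Commitment and Oblivious Transfer in the Bounded Storage Model with Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bounded storage model with errors, Alice receives a public $n$-bit string of min-entropy $\alpha n$, Bob receives a copy with up to $\delta n$ adversarial errors, and one of them can retain only $\gamma n$ bits. With the bound on Bob, Dowsley, Lacerda and Nascimento obtained oblivious transfer (OT) for $h(2\delta)<\alpha-\gamma$, without an efficient decoder. We double the tolerated error rate and show that this is optimal. For $h(\delta)<\alpha-\gamma$ we give a three-message OT protocol and a one-message commitment, both in polynomial time. For $h(\delta)\ge\alpha-\gamma$, neither primitive exists with error negligible in $n$. Three messages are necessary for OT if honest Bob uses at most half of the permitted memory.

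With the bound on Alice, who may choose the errors knowing the string, the threshold for her commitments moves to $h(2\delta)=\alpha-\gamma$. Among protocols in which honest Alice reads only $o(n)$ preselected positions, we also determine the threshold for OT, and it lies at a strictly lower error rate.

## I. Introduction

A *commitment scheme* lets Alice fix a value now and disclose it later. Until the disclosure the value must be hidden from Bob, and Alice must be unable to replace it. In *oblivious transfer* (OT), a sender holds two strings and a receiver obtains one of them. The sender must not learn which, and the receiver must learn nothing about the other. OT suffices for general secure two-party computation [2].

Noiseless communication alone gives neither primitive with unconditional security. Both become possible if one party has limited memory. This paper determines how much transmission noise that approach can withstand.

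### A. The Bounded Storage Model

In Maurer's model [3], a long random string is broadcast and the adversary cannot keep all of it. Cachin, Crépeau and Marcil [4] constructed OT in this model, and Ding [5] reduced the honest storage. Ding, Harnik, Rosen and Shaltiel [6] brought the interaction down to five messages, which to our knowledge has remained the smallest number for a public source. Guan and Zhandry [7] and Dodis, Quach and Wichs [8] work in variants where the parties themselves send long streams. None of these works treats errors in the broadcast.

Ding [9] introduced such errors for private-key tasks. Dowsley, Lacerda and Nascimento [1] gave the first two-party protocols that tolerate them, and we know of no later improvement. Let $\alpha$ be the entropy rate of the source, $\gamma$ the storage rate, $\delta$ the error rate and $h$ the binary entropy function. With the bound on Bob, the results of [1] are:

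- OT for $h(2\delta)<\alpha-\gamma$ with inefficient decoding, and efficient OT in the smaller range given by the Zyablov bound;
- commitment for $2h(\delta)<\alpha-\gamma$ with one challenge from Bob, and for $h(\delta)<\alpha-\gamma$ with two.

That paper closes with four questions. Is commitment impossible when $h(\delta)\ge\alpha-\gamma$? Can efficient OT reach the range $h(2\delta)<\alpha-\gamma$? How much noise can a non-interactive commitment tolerate? Do commitment and OT have different thresholds? Its authors conjecture that they do.

Adversarial control over noise has also been studied for unfair noisy channels [10], [11]. There the noise is the resource that provides security, whereas here it is an obstacle.

### B. Our contribution

The security parameter $\ell$ may be any function with $\ell/\log n\to\infty$ and $\ell/n\to0$. All our protocols run in polynomial time and have error $2^{-\Omega(\ell)}$. Honest parties store $O(\sqrt{n\ell})$ source bits, as in [1]. We count the messages sent after the broadcast, and for commitments only those of the commit phase.

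**Main Theorem (memory bound on Bob).** *Let $0<\gamma<\alpha\le1$ and $0\le\delta\le1/2$.*

1. *If $h(\delta)<\alpha-\gamma$, there is a three-message OT of $\Omega(\ell)$-bit strings from Alice to Bob, with perfect security for Bob. There is also a one-message commitment by Alice to $\Omega(\sqrt{n\ell})$ bits.*
2. *If $h(\delta)>\alpha-\gamma$, every protocol for either task has error $\Omega(1)$. At equality the error is $\Omega(n^{-1/2})$.*
3. *Even for $\delta=0$, every two-message OT from Alice to Bob has error $\Omega(1)$, provided honest Bob's state and message together fit in $\gamma n/2$ bits.*

This answers the first three questions, and it refutes the conjecture when the bound is on Bob. The reduction from five messages to three appears to be new even without errors.

The picture changes when the bound is on Alice, who holds the uncorrupted string. Define

$$\Phi(\delta,\beta)=\sup\big\{\mathbb E\,h(\tau)\;:\;\mathbb E[\tau-\pi]\le\delta,\ \ \mathbb E[\pi(1-\pi)]\le\beta\big\},$$

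where $(\pi,\tau)$ ranges over finitely supported random pairs with $0\le\pi\le\tau\le1/2$. Put $\Phi(\delta)=\Phi(\delta,\delta(1-\delta))$. Call a protocol a *sampling protocol* if honest Alice reads only $o(n)$ positions, chosen independently of the string. All protocols in [1] and in this paper are of this kind.

**Second Theorem (memory bound on Alice).** *Let $0<\gamma<\alpha\le1$ and $0<\delta<1/4$.*

1. *Alice can commit to a bit with two messages if $h(2\delta)<\alpha-\gamma$. No commitment by Alice has vanishing error if $h(2\delta)>\alpha-\gamma$.*
2. *There is a three-message sampling protocol for OT from Bob to Alice if $\Phi(\delta)<\alpha-\gamma$. No sampling protocol for OT, in either direction, has vanishing error if $\Phi(\delta)>\alpha-\gamma$.*
3. *$h(2\delta)<\Phi(\delta)\le2h(\delta)$.*

So with the bound on Alice, the conjectured separation holds among sampling protocols. Part 1 also corrects the range stated for the third commitment protocol of [1]; see Remark VI.6.

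Several ingredients come from earlier work. Our entropy sampling lemma is a variant of those of Nisan and Zuckerman [12] and Vadhan [13]. In place of interactive hashing we use the random shift from Naor's commitment [14], applied to the seed of Zuckerman's linear-degree extractor [15]. That a bounded adversary can know only few of the sets produced by a sampler is also exploited in [6] and [16]. We spread errors with a random permutation, following Smith [17], or with an expander, following Alon, Edmonds and Luby [18]. Adding noise before one-way reconciliation, and the converse through less noisy channels, come from the study of secrecy capacity [19], [20]. The channel comparison we need is due to Roozbehani and Polyanskiy [21].

### C. Overview

Section II collects the tools and Section III defines security. Sections IV and V contain the protocols, and Section VI the impossibility results. The Main Theorem consists of Theorems IV.1, V.1, VI.2 and VI.3. The Second Theorem consists of Theorems IV.2, V.2, VI.5 and VI.7 and Lemma II.8.

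## II. Preliminaries

We write $x^{\mathcal S}$ for the restriction of $x$ to $\mathcal S$ and $\mathsf{HD}$ for Hamming distance. The symbol $\log$ denotes the base-2 logarithm. Distance between distributions means statistical distance. All rates are constants, and $n$ is sufficiently large. We use the inequalities of Chernoff, Hoeffding (with or without replacement), Azuma and McDiarmid.

### A. Guessing Probability and Entropy Sampling

For random variables $Z,F$ and an event $E$, let

$$\mathsf G(Z;E\mid F)=\sum_f\max_z\Pr[Z=z,\ F=f,\ E].$$

We omit $E$ when it is the sure event. Two rules follow from the definition.

- **(G1)** Adding to $F$ a variable with at most $2^t$ values multiplies $\mathsf G$ by at most $2^t$. Adding independent coins does not change it.
- **(G2)** If $F$ determines a list $\mathcal L$ of at most $2^t$ strings, then $\Pr[E,\ Z\in\mathcal L]\le2^t\,\mathsf G(Z;E\mid F)$.

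A random function into $\{0,1\}^m$ is *universal* if any two distinct inputs collide with probability at most $2^{-m}$.

**Lemma II.1 (Leftover hashing [22]).** *Let $\eta$ be universal with $m$ output bits and independent of $(Z,F,E)$. Suppose $\mathsf G(Z;E\mid F)\le2^{-\kappa}$. Let $d$ be the distance, conditioned on $E$, between $(F,\eta,\eta(Z))$ and the same triple with a fresh uniform last entry. Then $\Pr[E]\cdot d\le2^{(m-\kappa)/2}$.*

This is the average-case leftover hash lemma applied to the distribution conditioned on $E$.

The next lemma distributes the uncertainty about a string over its positions.

**Lemma II.2.** *Let $0<\varepsilon<1$ and $L=\log(16/\varepsilon)$. Let $Z\in\{0,1\}^N$ and $F$ be jointly distributed. There are weights $\omega_1,\dots,\omega_N\in[0,L]$, determined by $(Z,F)$, such that $\omega(\mathcal S)=\sum_{j\in\mathcal S}\omega_j$ has the following properties.*

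*(a) If $R$ is independent of $(Z,F)$ and $\mathcal S$ is determined by $(F,R)$, then for every $t$,*
$$\mathsf G\big(Z^{\mathcal S};\ \omega(\mathcal S)\ge t\mid F,R\big)\le2^{-t}.$$

*(b) If $\mathsf G(Z;E\mid F)\le2^{-\rho N}$, then*
$$\Pr\big[E,\ \omega([N])<(\rho-\varepsilon)N\big]\le2^{1-\varepsilon N/8}.$$

*Proof.* Given $F=f$, let $p_j(z)=\Pr[Z_j=z_j\mid Z_{<j}=z_{<j},F=f]$, taken to be $1/2$ after an impossible prefix. Put $\iota_j=-\log p_j(Z)$ and $\omega_j=\min\{\iota_j,L\}$.

For (a), fix $F$ and $R$, and hence $\mathcal S$. For any $y$, the conditional probability that $Z^{\mathcal S}=y$ and $\omega(\mathcal S)\ge t$ is at most
$$2^{-t}\sum_{z:\,z^{\mathcal S}=y}\ \prod_{j\notin\mathcal S}p_j(z).$$
Summing out the free coordinates from last to first shows that the sum equals 1.

For (b), at most $2^{(\rho-\varepsilon/2)N}$ strings have conditional probability above $2^{-(\rho-\varepsilon/2)N}$. By (G2),
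$$\Pr\Big[E,\ \sum_j\iota_j<(\rho-\varepsilon/2)N\Big]\le2^{-\varepsilon N/2}.$$
Given $F$ and $Z_{<j}$, at most one value of $Z_j$ has probability $p<2^{-L}$. That value contributes $(p2^{-L})^{1/2}\le2^{-L}$ to the conditional mean of $2^{(\iota_j-\omega_j)/2}$, so this mean is at most $1+2^{-L}$. Markov's inequality gives
$$\Pr\Big[\sum_j(\iota_j-\omega_j)>\varepsilon N/2\Big]\le2^{-\varepsilon N/4}(1+2^{-L})^N\le2^{-\varepsilon N/8}.$$
Adding the two bounds proves (b). ∎

**Definition II.3.** A triple $(X,\widetilde X,F)$ with $X,\widetilde X\in\{0,1\}^n$ is *$(\rho,\delta)$-good* if:

- $\mathsf{HD}(X,\widetilde X)\le\delta n$ except with probability $2^{-\Omega(n)}$;
- $\mathsf G(X;E\mid F)\le2^{-\rho n}$ for some event $E$ of probability $1-2^{-\Omega(n)}$.

Appending $o(n)$ zeros to both strings preserves goodness after an arbitrarily small decrease of $\rho$. We use this to give $n$ a convenient form.

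### B. Parameters and Sketches

We use the following consequence of explicit asymptotically good codes [23]. For every $\varepsilon>0$ there is $\sigma>0$ such that, for all large $N$, there is a linear map $\mathsf{Syn}$ from $N$ bits to at most $\varepsilon N$ bits from which every input of weight at most $\sigma N$ can be recovered. Evaluation and recovery take polynomial time.

Given $\rho\le1$ and $\delta<1/2$ with $h(\delta)<\rho$, fix constants in this order.

1. Take $0<\varepsilon<(\rho-h(\delta))/10$, and let $L$ and $\sigma$ be as above.
2. Take $0<\xi\le\varepsilon/L$ such that $\delta'=\delta+3\xi<1/2$ and $h(\delta')\le h(\delta)+\varepsilon$.
3. Take $b\ge1/\varepsilon$ such that $b-1$ is a prime congruent to 1 modulo 4 and $\max\{1/(\xi^2b),\,2^{-\varepsilon b}\}\le\sigma/16$.

We round $\ell$ up to a multiple of $b$.

Let $z=(z_1,\dots,z_t)$ consist of $b$-bit blocks. Let $g=(g_1,\dots,g_t)$ be independent uniform linear maps from $b$ bits to $\lceil(h(\delta')+\varepsilon)b\rceil$ bits. The *sketch* of $z$ is
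$$\mathsf{Sk}_g(z)=\big(g_1(z_1),\dots,g_t(z_t),\ \mathsf{Syn}(z)\big).$$
Its length is at most $(h(\delta)+4\varepsilon)bt$.

The *local decoding* of a received block $\widetilde z_i$ is the first string within distance $\delta'b$ of $\widetilde z_i$ that has the announced $g_i$-value, or $0^b$ if there is none. Call block $i$ *noisy* if $\mathsf{HD}(z_i,\widetilde z_i)>\delta'b$.

**Lemma II.4.** *Fix $z,\widetilde z$ with at most $\sigma t/8$ noisy blocks. Except with probability $e^{-\sigma^2t/128}$ over $g$, at most $\sigma t/4$ blocks are locally decoded incorrectly.*

*Proof.* A ball of radius $\delta'b$ has at most $2^{h(\delta')b}$ points. So each block that is not noisy fails with probability at most $2^{-\varepsilon b}\le\sigma/16$, independently of the others. Apply Hoeffding's inequality. ∎

### C. Averaging Samplers and Tables

Let $q$ be a power of two within a factor 2 of $\sqrt{n/\ell}$, and let $q'=\lceil n/(\ell q)\rceil$. After padding, identify $[n]$ with $[\ell]\times[q]\times[q']$. We view this as $\ell$ tables, each with $q$ rows and $q'$ columns.

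**Lemma II.5.** *There is a polynomial-time map $\mathsf{Samp}:\{0,1\}^r\to[q]^\ell$ with $r=\Theta(\ell)$ such that, for every $f:[\ell]\times[q]\to[0,1]$ with mean $\bar f$, fewer than $2^{r/4}$ seeds $w$ satisfy*
$$\frac1\ell\sum_if\big(i,\mathsf{Samp}(w)_i\big)<\bar f-\xi .$$

*Proof.* Zuckerman [15] constructs efficient strong extractors of linear degree for every constant entropy rate and constant error, extracting any constant fraction of the entropy. In particular, for some constant $C$ there is a strong $(r/4,\xi/2)$-extractor $\mathsf{Ext}$ on $r$-bit inputs with $D\le Cr$ seed values and at least $r/8$ output bits.

Take $r=\lfloor\ell/C\rfloor$. Since $\ell/\log n\to\infty$, we may truncate the output to $\log q$ bits. Set $\mathsf{Samp}(w)_i=\mathsf{Ext}(w,i\bmod D)$.

Suppose that at least $2^{r/4}$ strings $w$ satisfy the displayed inequality, and let $W$ be uniform on them. Each residue modulo $D$ occurs at most $2\ell/D$ times in $[\ell]$. Hence the distance of $\mathsf{Samp}(W)_i$ from uniform is at most $\xi$ on average over $i$. The left side of the display therefore has mean at least $\bar f-\xi$, a contradiction. ∎

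Let $\mathcal B(w)$ consist of row $\mathsf{Samp}(w)_i$ of table $i$, for all $i$. It has $K=\ell q'$ positions. For $a\in[q']^\ell$, let
$$\mathcal C(w,a)=\{(i,\mathsf{Samp}(w)_i,a_i):i\in[\ell]\}.$$
These are the $\ell$ points where the rows of $w$ meet the columns $a$.

Given $(X,\widetilde X,F)$, take the weights of Lemma II.2 for $(X,F)$. Call $w$ *exceptional* if
$$\omega(\mathcal B(w))<(\rho-2\varepsilon)K\qquad\text{or}\qquad\mathsf{HD}\big(X^{\mathcal B(w)},\widetilde X^{\mathcal B(w)}\big)>(\delta+\xi)K .$$

**Lemma II.6.** *Let the triple be $(\rho,\delta)$-good, and let $w,\Delta\in\{0,1\}^r$ be uniform and independent of it. Except with probability $2^{-\Omega(\ell)}$:*

*(a) $w$ is not exceptional;*

*(b) there is no $p$ for which $p$ and $p\oplus\Delta$ are both exceptional.*

*Proof.* By goodness and Lemma II.2(b), we may assume that $\omega([n])\ge(\rho-\varepsilon)n$ and $\mathsf{HD}(X,\widetilde X)\le\delta n$. Apply Lemma II.5 first to the average weight of a row divided by $L$, and then to the fraction of agreements in a row. Since $\xi\le\varepsilon/L$, at most $2^{r/4+1}$ seeds are exceptional. This gives (a). Statement (b) fails only if $\Delta$ is the sum of two exceptional seeds, which has probability at most $4\cdot2^{-r/2}$. ∎

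### D. Miscellaneous

For every large prime $s\equiv1\pmod{4(b-1)}$, Lubotzky, Phillips and Sarnak [24] give an explicit simple $b$-regular graph on $s(s^2-1)/2$ vertices. All its eigenvalues but the largest have absolute value at most $2\sqrt b$. By the prime number theorem for progressions, padding lets us take $[n]$ as the vertex set. Write $\Gamma(u)$ for the neighbourhood of $u$.

**Lemma II.7.** *If $\mathsf{HD}(x,\widetilde x)\le\delta n$, then $\mathsf{HD}(x^{\Gamma(u)},\widetilde x^{\Gamma(u)})>\delta'b$ for at most $\sigma n/16$ vertices $u$.*

*Proof.* Let $e$ be the 0/1 error vector, $\bar e\le\delta$ its mean, and $A$ the adjacency matrix. Then
$$\|Ae/b-\bar e\mathbf 1\|_2^2\le(4/b)\,\|e-\bar e\mathbf 1\|_2^2\le n/b.$$
Each vertex in question contributes at least $9\xi^2$ to the left side. ∎

The function $\Phi(\cdot,\cdot)$ is concave, because admissible distributions can be mixed. It is therefore continuous where both arguments are positive.

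**Lemma II.8.** *For $0<\delta<1/4$ we have $h(2\delta)<\Phi(\delta)\le2h(\delta)$. For $(3-\sqrt5)/4\le\delta\le1/2$ we have $\Phi(\delta)=1$.*

*Proof.* Take a constant $\tau\in[\delta,1/2]$. Let $\pi=0$ with probability $\delta/\tau$, and $\pi=\tau$ otherwise. This shows that
$$\Phi(\delta)\ge h(\tau)\quad\text{whenever}\quad(\tau-\delta)(1-\tau)\le\delta(1-\delta).\tag{1}$$
The condition is strict at $\tau=2\delta$, so it holds for slightly larger $\tau$. At $\tau=1/2$ it reads $\delta\ge(3-\sqrt5)/4$.

For the upper bound, $h(\tau)\le h(\pi)+h(\tau-\pi)$, and $\mathbb E\,h(\tau-\pi)\le h(\delta)$ by concavity. Moreover,
$$h(\pi)=1-\sum_{i\ge1}\frac{(1-2\pi)^{2i}}{2i(2i-1)\ln2}$$
is a concave decreasing function of $(1-2\pi)^2$, whose mean is at least $(1-2\delta)^2$. Hence $\mathbb E\,h(\pi)\le h(\delta)$ as well. ∎

**Lemma II.9.** *Fix $y\in\mathbb R^n$. At most $2^{\Phi(\delta,\beta)n}$ strings $x\in\{\pm1\}^n$ lie within Hamming distance $\delta n$ of some $\widetilde x\in\{\pm1\}^n$ with $\|\widetilde x-y\|_2^2\le4\beta n$.*

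*Proof.* Let $X$ be uniform on these strings and let $\widetilde X$ be a witness for $X$. Let $\pi_j$ be the probability of the less likely value of $\widetilde X_j$, and put
$$\tau_j=\min\{1/2,\ \pi_j+\Pr[X_j\ne\widetilde X_j]\}.$$
Then $H(X_j)\le h(\tau_j)$. Also $4\pi_j(1-\pi_j)=\operatorname{Var}\widetilde X_j\le\mathbb E(\widetilde X_j-y_j)^2$. So for uniform $j$ the pair $(\pi_j,\tau_j)$ is admissible, and $H(X)\le\sum_jh(\tau_j)\le\Phi(\delta,\beta)n$. ∎

## III. Security Model

### A. Bounded Storage Model

We use the model of [1], with $0<\gamma<\alpha\le1$ and $0\le\delta\le1/2$.

**Transmission Phase:** A *permitted source* is a pair $(X,\widetilde X)$ of $n$-bit strings with $H_\infty(X)\ge\alpha n$ and $\mathsf{HD}(X,\widetilde X)\le\delta n$, independent of the inputs and coins of the honest parties. Alice receives $X$ and Bob receives $\widetilde X$.

A dishonest party chooses the errors, possibly as a function of $X$, and so sees both strings. If it is the bounded party, it leaves this phase with a memory $F$ that takes at most $2^{\gamma n}$ values. Afterwards its memory and computation are unlimited. The other party is never restricted. All messages follow the transmission, and every requirement below must hold for every permitted source.

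By (G1), $\mathsf G(X\mid F)\le2^{-(\alpha-\gamma)n}$. Thus $(X,\widetilde X,F)$ is $(\rho,\delta)$-good for every $\rho<\alpha-\gamma$, also after padding.

### B. Secure Commitment

A commitment is $(\lambda_C,\lambda_H,\lambda_B)$-secure if it has the following properties.

1. **Correctness.** An honest opening is rejected with probability at most $\lambda_C$.
2. **Hiding.** For any strategy of Bob and any two values, his views after the commit phase are $\lambda_H$-close.
3. **Binding.** For any commit strategy of Alice there is a random value $V^*$, fixed by the end of the commit phase, such that no opening strategy makes Bob accept a different value with probability above $\lambda_B$.

In [1] hiding is expressed through mutual information. As in the proofs there, Bob's view contains only what he has stored of the source. For our message lengths, distance $2^{-\Omega(\ell)}$ gives mutual information $2^{-\Omega(\ell)}$.

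The lower bounds use only a weak consequence of binding. If one commit strategy can be continued to open 0 with probability $p_0$, and to open 1 with probability $p_1$, then
$$p_0+p_1\le1+2\lambda_B.\tag{2}$$

### C. Secure Oblivious Transfer

The sender holds $s_0,s_1$ and the receiver holds a bit $c$. Alice is the sender unless stated otherwise. Following [1] and [6], the *setup phase* is the communication before the sender first uses the inputs. A protocol is $(\lambda_C,\lambda_R,\lambda_S)$-secure if it has the following properties.

1. **Correctness.** With honest parties, the receiver outputs $s_c$ except with probability $\lambda_C$.
2. **Security for the receiver.** The views of any sender for $c=0$ and $c=1$ are $\lambda_R$-close.
3. **Security for the sender.** For any receiver there is a random bit $I$, fixed by the end of the setup phase, such that replacing $s_{1-I}$ by a fresh uniform string changes the joint law of $I$ and the receiver's view by at most $\lambda_S$.

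The third property implies the one in [1] and [6], with error $2\lambda_S$. The lower bounds use only the following consequence. If the inputs are uniform bits and $G$ is an event determined by the receiver's memory, then
$$\Pr[G\text{ holds and the receiver names both inputs}]\le\Pr[G]/2+\lambda_S.\tag{3}$$

## IV. Commitment Protocols

### A. A String Commitment with a Single Message

Here the memory bound is on Bob. If he accepted every opening that is close to his copy and has the right hash value, Alice could look for two such strings. The challenges in [1] serve to prevent this.

We use a different test. Bob locally decodes the few blocks that he shares with Alice, and compares her opening with the *decoded* blocks. The opening must then be very close to one string that is already fixed, and a short syndrome makes it unique. The blocks are neighbourhoods in the expander. This keeps the errors from concentrating, and since there are only $n$ blocks, the two samples still intersect.

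Assume $h(\delta)<\rho<\alpha-\gamma$ and take the constants of Section II-B. Let $k=\lceil\sqrt{n\ell}\rceil$ and $m=\lfloor(\rho-h(\delta)-8\varepsilon)bk\rfloor$. Alice's input is $v\in\{0,1\}^m$.

**Transmission phase:**

1. Alice picks a uniform $k$-subset $\mathcal A\subseteq[n]$ and stores $z=(x^{\Gamma(u)})_{u\in\mathcal A}$.
2. Bob draws $k$ independent uniform vertices and stores $\widetilde x^{\Gamma(u)}$ for each drawn $u$.

The addresses take a further $O(k\log(n/k))=o(n)$ bits.

**Commit phase:**

1. Alice picks $g$ and a universal $\eta$ with $m$ output bits. She sends $\mathcal A$, $g$, $\mathsf{Sk}_g(z)$, $\eta$ and $y=v\oplus\eta(z)$.

**Open phase:**

1. Alice sends $(v',z')$, which equals $(v,z)$ if she is honest.
2. Bob checks that $z'$ has the announced sketch and that $v'=y\oplus\eta(z')$.
3. Bob counts his draws $u\in\mathcal A$ for which the local decoding of $\widetilde x^{\Gamma(u)}$ differs from $z'_u$. He accepts if the checks pass and the count is at most $\sigma k^2/(2n)$.

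**Theorem IV.1.** *If $h(\delta)<\alpha-\gamma$ and the memory bound is on Bob, the protocol is secure with all three errors $2^{-\Omega(\ell)}$.*

*Proof.* Let $\widehat z$ consist of the local decodings of $\widetilde x^{\Gamma(u)}$ for all $u\in\mathcal A$, whether Bob stored them or not. Let $\mathcal T=\{u\in\mathcal A:z'_u\ne\widehat z_u\}$. Bob sends nothing, so his draws are independent of the source and of Alice's messages. Given these, his count is binomial with mean $k|\mathcal T|/n$.

**Correctness:** By Lemma II.7 and Hoeffding's inequality, at most $\sigma k/8$ of Alice's blocks are noisy, except with probability $2^{-\Omega(k)}$. Lemma II.4 then gives $|\mathcal T|\le\sigma k/4$, except with probability $2^{-\Omega(k)}$. In that case the mean count is at most half of the threshold, and Bob rejects with probability at most $e^{-\sigma\ell/12}$.

**Hiding:** Take the weights for $(X,F)$ and put $\mathcal S=\bigcup_{u\in\mathcal A}\Gamma(u)$. By Lemma II.2(b), $\omega([n])\ge(\rho-\varepsilon)n$ except with probability $2^{-\Omega(n)}$. Fix such weights.

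Generate $\mathcal A$ by making $k$ independent draws and then adding random vertices to make up for repetitions. Let $\mathcal S'\subseteq\mathcal S$ be the union of the neighbourhoods of the $k$ draws. Each position lies in $\mathcal S'$ with probability $1-(1-b/n)^k\ge(1-\varepsilon)bk/n$. Hence $\mathbb E\,\omega(\mathcal S')\ge(\rho-2\varepsilon)bk$.

Changing one draw changes $\omega(\mathcal S')$ by at most $Lb$. By McDiarmid's inequality, the event $E=\{\omega(\mathcal S)\ge(\rho-3\varepsilon)bk\}$ has probability $1-2^{-\Omega(k)}$.

Given $\mathcal A$, the strings $z$ and $X^{\mathcal S}$ determine each other. Lemma II.2(a) and (G1) give
$$\mathsf G\big(z;E\mid F,\mathcal A,g,\mathsf{Sk}_g(z)\big)\le2^{-(\rho-h(\delta)-7\varepsilon)bk}.$$
By Lemma II.1, Bob's view is $2^{-\Omega(k)}$-close to one in which $y$ is a fresh uniform string.

**Binding:** At most one string $z^*$ with the announced syndrome lies within distance $\sigma bk$ of $\widehat z$. Set $V^*=y\oplus\eta(z^*)$, or $0^m$ if there is no such string.

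Suppose that an opening with $v'\ne V^*$ passes step 2. Then $\mathsf{HD}(z',\widehat z)>\sigma bk$, so $|\mathcal T|>\sigma k$. The mean count exceeds twice the threshold, and Bob accepts with probability at most $e^{-\sigma\ell/8}$. ∎

### B. A Bit Commitment with the Memory Bound on Alice

Alice now stores the rows selected by a seed. After a random shift chosen by Bob, she announces a pair of seeds containing hers. By Lemma II.6, she cannot know the rows of both.

Assume $\delta<1/4$ and $h(2\delta)<\rho<\alpha-\gamma$. In Section II-B, require in addition that $3\varepsilon<\rho-h(2\delta)$, that $2\delta+4\xi<1/2$, and that $h(2\delta+4\xi)\le h(2\delta)+\varepsilon$. Alice's input is a bit $v$.

**Transmission phase:**

1. Alice picks a uniform seed $w$ and stores $x^{\mathcal B(w)}$.
2. Bob picks a uniform $a\in[q']^\ell$ and stores column $a_i$ of each table $i$.

**Commit phase:**

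1. Bob sends a uniform $\Delta\in\{0,1\}^r$.
2. Alice sends $p=w\oplus v\Delta$. Write $w_j=p\oplus j\Delta$ for $j\in\{0,1\}$.

**Open phase:**

1. Alice sends a bit $v'$ and a string $z'$ indexed by $\mathcal B(w_{v'})$. If she is honest, these are $v$ and her stored string.
2. Bob accepts if $z'$ and $\widetilde x$ differ in at most $(\delta+2\xi)\ell$ positions of $\mathcal C(w_{v'},a)$.

**Theorem IV.2.** *If $\delta<1/4$, $h(2\delta)<\alpha-\gamma$ and the memory bound is on Alice, the protocol is $(2^{-\Omega(\ell)},0,2^{-\Omega(\ell)})$-secure.*

*Proof.* **Correctness:** By Lemma II.6(a), with $F$ empty, we may assume that $\mathcal B(w)$ contains at most $(\delta+\xi)K$ errors. Bob tests one independent uniform position in each row, so he rejects with probability at most $e^{-2\xi^2\ell}$.

**Hiding:** The message $p$ is uniform and independent of everything Bob has seen.

**Binding:** By Lemma II.6(b), we may assume that at most one of $w_0,w_1$ is exceptional. Let $V^*$ be its index, or 0 if neither is. Consider an opening to a fixed bit $j$ for which $w_j$ is not exceptional, and write $\mathcal B=\mathcal B(w_j)$.

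If $\mathsf{HD}(z',\widetilde X^{\mathcal B})>(\delta+3\xi)K$, then Bob accepts with probability at most $e^{-2\xi^2\ell}$, because $a$ is independent of the source and of all messages.

Otherwise $\mathsf{HD}(z',X^{\mathcal B})\le(2\delta+4\xi)K$, while $\omega(\mathcal B)\ge(\rho-2\varepsilon)K$. Both $z'$ and $\mathcal B$ are determined by $F$, $\Delta$ and Alice's later coins. By Lemma II.2(a) and (G2), this case has probability at most $2^{(h(2\delta)+3\varepsilon-\rho)K}=2^{-\Omega(\ell)}$. Summing over the two values of $j$ completes the proof. ∎

## V. Oblivious Transfer Protocols

### A. Three Messages with the Memory Bound on Bob

Bob stores the rows selected by a seed, and Alice stores columns. Rows and columns always meet, so Alice can keep her columns secret until the last message. As in Section IV-B, a random shift forces Bob to name two seeds of which at most one is exceptional.

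One difficulty remains. The sketch sent for one input may reveal information about the pad for the other. Charging both sketches to the same pad would give only $2h(\delta)<\alpha-\gamma$. Alice therefore chooses independent columns for her two inputs. We can then charge the *entire* sample for one input to the rows of the other, which are much longer than the sample, before the second set of columns is drawn.

Assume $h(\delta)<\rho<\alpha-\gamma$ and take the constants of Section II-B. The inputs $s_0,s_1$ have length $m=\lfloor(\rho-h(\delta)-10\varepsilon)\ell\rfloor$.

**Transmission phase:**

- Alice picks independent uniform $a^0,a^1\in[q']^\ell$. From each table $i$ she stores columns $a^0_i$ and $a^1_i$.
- Bob picks a uniform seed $w$ and stores $\widetilde x^{\mathcal B(w)}$.

**Setup phase:**

- Alice sends a uniform $\Delta\in\{0,1\}^r$.
- Bob sends $p=w\oplus c\Delta$. Write $w_j=p\oplus j\Delta$ and $\mathcal C_j=\mathcal C(w_j,a^j)$, so that $w_c=w$.

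**Transfer phase:**

- For each $j\in\{0,1\}$, Alice reorders $x^{\mathcal C_j}$ by a uniform permutation $\phi_j$ to obtain $z^j$. She picks $g^j$ and a universal $\eta_j$ with $m$ output bits. In one message she sends, for both $j$,
$$a^j,\quad\phi_j,\quad g^j,\quad\mathsf{Sk}_{g^j}(z^j),\quad\eta_j,\quad s_j\oplus\eta_j(z^j).$$
- Bob reorders $\widetilde x^{\mathcal C_c}$ by $\phi_c$ and locally decodes every block. He corrects the result with the syndrome, applies $\eta_c$, and removes the pad from $s_c$.

Each party keeps $O(\sqrt{n\ell})$ bits from the transmission, addresses included. The communication is $O(\ell\log n)$ bits.

**Theorem V.1.** *If $h(\delta)<\alpha-\gamma$ and the memory bound is on Bob, the protocol is $(2^{-\Omega(\ell)},0,2^{-\Omega(\ell)})$-secure. More generally, this holds whenever $h(\delta)<\rho$ and the sender's string, the receiver's string and the receiver's memory always form a $(\rho,\delta)$-good triple.*

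*Proof.* **Correctness:** By Lemma II.6(a) and Hoeffding's inequality over $a^c$, the number $e$ of errors in $\mathcal C_c$ is at most $(\delta+2\xi)\ell$, except with probability $2^{-\Omega(\ell)}$. After the permutation these errors form a uniform $e$-subset of $[\ell]$.

Compare this with independent errors of probability $e/\ell$. By Chebyshev's inequality, each block would be noisy with probability at most $1/(4\xi^2b)\le\sigma/16$. More than a $\sigma/8$ fraction of the blocks would then be noisy with probability $2^{-\Omega(\ell)}$. The independent errors number exactly $e$ with probability at least $1/(\ell+1)$, so the bound $2^{-\Omega(\ell)}$ also holds for the uniform subset.

By Lemma II.4, local decoding leaves at most $\sigma\ell/4$ wrong bits, except with probability $2^{-\Omega(\ell)}$. The syndrome corrects them.

**Security for Bob:** His only message is $w\oplus c\Delta$. For either value of $c$, it is uniform and independent of everything Alice has seen.

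**Security for Alice:** Let $R$ denote Bob's coins after the transmission, so that $w_0,w_1$ are determined by $(F,R,\Delta)$. Let $E_0$ be the event that $w_0$ is not exceptional. Let $E_1$ be the event that $w_0$ is exceptional and $w_1$ is not. By Lemma II.6(b),
$$\Pr[E_0]+\Pr[E_1]\ge1-2^{-\Omega(\ell)}.$$
Set $I=1$ on $E_0$ and $I=0$ otherwise. We show that $s_j$ is hidden on $E_j$.

Fix $j$, and put
$$Z=X^{\mathcal B(w_j)}\in\{0,1\}^K,\qquad F'=\big(F,R,\Delta,a^{1-j},X^{\mathcal C_{1-j}}\big).$$
On $E_j$ we have $\omega(\mathcal B(w_j))\ge(\rho-2\varepsilon)K$. The last entry of $F'$ has $\ell$ bits, and $\ell\le\varepsilon K$ because $q'\to\infty$. Lemma II.2(a) and (G1) give
$$\mathsf G(Z;E_j\mid F')\le2^{\ell-(\rho-2\varepsilon)K}\le2^{-(\rho-3\varepsilon)K}.$$

Apply Lemma II.2 a second time, now to $(Z,F')$, and call the new weights $\omega'$. By part (b), the probability that $E_j$ holds and their total is below $(\rho-4\varepsilon)K$ is $2^{-\Omega(K)}$.

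The vector $a^j$ is independent of $(Z,F',E_j)$, and it selects one uniform position in each of the $\ell$ rows of $Z$. Let
$$E'_j=E_j\cap\{\omega'(\mathcal C_j)\ge(\rho-5\varepsilon)\ell\}.$$
By Hoeffding's inequality, $\Pr[E_j\setminus E'_j]\le2^{-\Omega(K)}+e^{-2\varepsilon^2\ell/L^2}$. Lemma II.2(a) and (G1) now give
$$\mathsf G\big(z^j;E'_j\mid F',a^j,\phi_j,g^j,\mathsf{Sk}_{g^j}(z^j)\big)\le2^{-(\rho-h(\delta)-9\varepsilon)\ell}.$$

The setup messages and everything sent for index $1-j$ can be computed from $F'$, the fixed input $s_{1-j}$ and independent coins. So by Lemma II.1, replacing $\eta_j(z^j)$ on $E'_j$ by a fresh uniform string changes the joint law of $I$ and Bob's view by at most $2^{-\varepsilon\ell/2}$. This replacement has the same effect on his view as replacing $s_j$ by a uniform string.

The events $E'_0,E'_1$ are disjoint, their union has probability $1-2^{-\Omega(\ell)}$, and $j=1-I$ on $E'_j$. This proves security for Alice. ∎

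### B. Oblivious Transfer with the Memory Bound on Alice

Now Bob is the sender and Alice is the bounded receiver. Since she chooses the errors, his string may have much less entropy than hers. He compensates by adding heavy noise of his own.

Write bits as signs. Bob replaces $\widetilde X_j$ by $U_j=\widetilde X_jN_j$, where the $N_j$ are private independent signs with a small constant mean $\mu>0$. The parties then run the protocol of Section V-A with their roles exchanged. The sender's string is $U$, the receiver's string is $X$, and the parameters are the $\rho_1,\delta_1$ defined below.

**Theorem V.2.** *Suppose that $\delta>0$, that $\Phi(\delta)<\alpha-\gamma$, and that the memory bound is on Alice. For sufficiently small $\mu$, this protocol is $(2^{-\Omega(\ell)},0,2^{-\Omega(\ell)})$-secure.*

*Proof.* By continuity, choose $\beta>\delta(1-\delta)$ with $\Phi(\delta,\beta)<\alpha-\gamma$. Then $\beta<1/4$, since $\Phi(\delta,1/4)=1$. Define
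$$\delta_1=\frac12-\frac{\mu(1-2\delta)}2+\mu^2,\qquad\rho_1=1-\frac{\mu^2(1-4\beta)/2+\mu^3}{\ln2}.$$
We have $h(\delta_1)=1-\mu^2(1-2\delta)^2/(2\ln2)+O(\mu^3)$ and $1-4\beta<(1-2\delta)^2$. So $\delta_1<1/2$ and $h(\delta_1)<\rho_1$ for small $\mu$. By Theorem V.1, it suffices to show that $(U,X,F)$ is $(\rho_1,\delta_1)$-good. The distance condition follows from Hoeffding's inequality.

For the entropy condition, let $y_j=\mathbb E[\widetilde X_j\mid F,U_{<j}]$. The vector $y$ is determined by $(F,U)$. Given $(X,F)$, each value of $U$ has probability at most $((1+\mu)/2)^n$. Therefore
$$\mathsf G(X\mid F,U)\le(1+\mu)^n\,2^{-(\alpha-\gamma)n}.$$
For small $\mu$, Lemma II.9 and (G2) yield
$$\Pr\big[\|\widetilde X-y\|_2^2\le4\beta n\big]\le2^{\Phi(\delta,\beta)n}(1+\mu)^n2^{-(\alpha-\gamma)n}=2^{-\Omega(n)}.\tag{4}$$

Let $P(U\mid F)$ be the conditional probability of the observed value of $U$. By the chain rule,
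$$\ln\big(2^nP(U\mid F)\big)=\sum_j\ln(1+\mu y_jU_j).$$
We use $\ln(1+t)\le t-t^2/2+t^3/3$. Given $(\widetilde X,F,U_{<j})$, the $j$th term has mean at most
$$\mu^2y_j\widetilde X_j-\frac{\mu^2y_j^2}2+\frac{\mu^3}3=\frac{\mu^2}2\big(1-(\widetilde X_j-y_j)^2\big)+\frac{\mu^3}3.$$
The terms are bounded. By Azuma's inequality, their sum exceeds the sum of these conditional means by more than $\mu^3n/2$ only with probability $2^{-\Omega(n)}$.

Together with (4), this shows that the event $E=\{P(U\mid F)\le2^{-\rho_1n}\}$ has probability $1-2^{-\Omega(n)}$. By its definition, $\mathsf G(U;E\mid F)\le2^{-\rho_1n}$. ∎

## VI. Impossibility Results

It suffices to consider one-bit inputs. In OT, the sender's inputs $S_0,S_1$ are taken to be uniform. As in [10], we look for situations in which the resource is no better than noiseless communication. The attacks then rest on the following standard resampling argument.

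**Lemma VI.1.** *Consider honest executions with correctness error at most $\lambda$. Let $Y$ be generated together with the two strings, independently of the inputs and coins. Let $G$ be an event determined by $Y$ on which one of the strings is a function of $Y$. Let $T$ be the transcript of the commit phase, or of the whole OT protocol. Let $D$ be $\Pr[G]$ times the distance, conditioned on $G$, between the laws of $(Y,T)$ for the two values of the committed bit, or of the choice bit.*

*Suppose that the committer, or the receiver, has played honestly with bit 0. Using only $(Y,T)$, that party can try to open 1, or to compute $S_1$, so that $G$ holds and the attempt succeeds with probability at least $\Pr[G]-\lambda-D$.*

*Proof.* Given a value of $Y$ in $G$, the private data of the two parties (string, input and coins) are independent. The event $T=t$ is the intersection of a condition on one party's data with a condition on the other's. So the data remain independent given $(Y,T)$, and the other party's conditional law does not depend on the bit.

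The cheater redraws its own data from their conditional law given $(Y,T)$ in an execution with bit 1, and continues honestly. If that law is undefined, it acts arbitrarily. The result differs from an honest execution with bit 1 only through the law of $(Y,T)$, which costs at most $D$. ∎

### A. Memory Bound on Bob

**Theorem VI.2.** *Let $V=\sum_{i\le\delta n}\binom ni$, and let the memory bound be on Bob. The three errors of any commitment or OT protocol from Alice to Bob sum to at least*
$$\tfrac14\min\big\{\tfrac12,\ \tfrac1{16}V2^{-(\alpha-\gamma)n}\big\}.$$
*For large $n$, this equals $1/8$ if $h(\delta)>\alpha-\gamma$. It is $\Omega(n^{-1/2})$ if $h(\delta)=\alpha-\gamma$.*

*Proof.* Choose $M=2^{\lfloor\gamma n\rfloor-1}$ uniform centres in $\{0,1\}^n$. The union $\mathcal U$ of the balls of radius $\delta n$ around them has expected size at least
$$2^n\big(1-e^{-MV/2^n}\big)\ge\tfrac12\min\{2^n,MV\}.$$
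Fix centres that attain this. Let $X$ be uniform on a set of $\lceil2^{\alpha n}\rceil$ strings that either contains $\mathcal U$ or is contained in it. The event $G=\{X\in\mathcal U\}$ has probability
$$p\ge\min\big\{\tfrac12,\ \tfrac1{16}V2^{-(\alpha-\gamma)n}\big\}.$$

On $G$, let $\widetilde X=Y$ be the first centre within distance $\delta n$ of $X$. Otherwise let $\widetilde X=X$ and $Y=\bot$. This is a permitted source. Alice can compute $Y$. Bob can store $Y$, and on $G$ he can then run his honest program after the transmission.

For commitment, hiding against this Bob gives $D\le\lambda_H$. An Alice who commits honestly to 0 has $p_0\ge1-\lambda_C$. By Lemma VI.1 she also has $p_1\ge p-\lambda_C-\lambda_H$. Now (2) gives $2\lambda_C+\lambda_H+2\lambda_B\ge p$.

For OT, security for the receiver gives $D\le\lambda_R$. On $G$, Bob obtains $S_0$ by playing honestly and $S_1$ by Lemma VI.1. Now (3) gives $p-2\lambda_C-\lambda_R\le p/2+\lambda_S$.

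In both cases the errors sum to at least $p/4$. The final claims follow from $V=\Omega(2^{h(\delta)n}/\sqrt n)$. ∎

**Theorem VI.3.** *Consider an OT protocol from Alice to Bob with at most two messages and the memory bound on Bob. Suppose that, before Alice's message arrives, honest Bob's state together with anything he has sent fits in $\gamma n/2$ bits. Then $2\lambda_C+\lambda_R+\lambda_S\ge1/2$, even if $\delta=0$.*

*Proof.* A final message from Bob cannot affect his output and may be deleted. So assume that he sends a possibly empty message and Alice replies.

Let $X=\widetilde X$ be uniform, and let $M_c$ and $\Sigma_c$ be his message and state for choice $c$. Alice can store $X$, so $(X,M_0)$ and $(X,M_1)$ are $\lambda_R$-close.

During the transmission, a dishonest Bob generates $(M_0,\Sigma_0)$. He also draws $\Sigma'$ from the law of $\Sigma_1$ conditioned on $X$ and on $M_1$ taking the value $M_0$. Then $(X,M_0,\Sigma')$ is $\lambda_R$-close to $(X,M_1,\Sigma_1)$.

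He stores $M_0,\Sigma_0,\Sigma'$, sends $M_0$, and processes Alice's reply with both states. He obtains both inputs with probability at least $1-2\lambda_C-\lambda_R$. Apply (3). ∎

### B. Memory Bound on Alice

Given a finitely supported random pair with $0\le\pi\le\tau\le1/2$, consider the following experiment. Draw $Y\in\{0,1\}^n$ uniformly. For each $j$, independently draw a *type* $(\pi_j,\tau_j)$ and a uniform $\theta_j\in[0,1]$. Set
$$\widetilde X_j=Y_j\oplus\mathbf 1[\theta_j<\pi_j],\qquad X_j=Y_j\oplus\mathbf 1[\theta_j<\tau_j],\qquad W_j=(Y_j,\pi_j,\tau_j).$$

**Lemma VI.4.** *Suppose $\mathbb E[\tau-\pi]<\delta$ and $\mathbb E\,h(\tau)>\alpha-\gamma$. For some $\gamma'<\gamma$ there is a mixture of attacks by Alice, each with a permitted source and $\gamma'n$ bits of memory, with the following property. After the transmission she knows $W$, and the joint law of $W$ and Bob's string is $o(1)$-close to that of $(W,\widetilde X)$ in the experiment.*

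*Proof.* Choose $0<\gamma'<\gamma$ with $\mathbb E\,h(\tau)>\alpha-\gamma'$. Put $s=\lfloor\gamma'n\rfloor$ and $t=\lceil\alpha n\rceil-s$. Let $M$ be a uniform invertible binary $n\times n$ matrix.

The index $J$ of the mixture consists of $M$, the types, and the last $n-s$ bits of $MY$. Each value of $J$ is built into one attack. Alice's memory is the first $s$ bits of $MY$, which together with $J$ determine $W$.

Let $N=X\oplus Y$. The first $s$ bits of $MX$ are uniform and independent of $(J,N)$. The next $t$ bits are a universal hash of $N$, shifted by a part of $J$ that is independent of $N$. By the law of large numbers, with probability $1-o(1)$ the observed value of $N$ has probability at most $2^{-(\mathbb Eh(\tau)-o(1))n}$ given the types. By Lemma II.1, the first $\lceil\alpha n\rceil$ bits of $MX$ are therefore $o(1)$-close to uniform given $J$.

Hence $X$ can be coupled with a string $X^*$ that equals $X$ with probability $1-o(1)$ and has min-entropy at least $\alpha n$ given each value of $J$. Broadcast $X^*$. Give Bob $\widetilde X$ if it is within distance $\delta n$ of $X^*$, and give him $X^*$ otherwise. The second case has probability $o(1)$. For each value of $J$, this is a permitted source. ∎

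A guarantee that holds against every attack also holds against a mixture. Up to an error $o(1)$, we may therefore work in the experiment and give Alice $W$.

**Theorem VI.5.** *If $h(\min\{2\delta,1/2\})>\alpha-\gamma$ and the memory bound is on Alice, every commitment by Alice satisfies $2\lambda_C+\lambda_H+2\lambda_B\ge1-o(1)$.*

*Proof.* Choose $\delta_0<\min\{\delta,1/4\}$ with $h(2\delta_0)>\alpha-\gamma$, and apply Lemma VI.4 with $(\pi,\tau)=(\delta_0,2\delta_0)$. Alice commits honestly to 0, using $Y$ as her string.

The pair $(Y,\widetilde X)$ is itself $o(1)$-close to a permitted source, so the correctness error is at most $\lambda_C+o(1)$. For that source an unbounded Bob may store both strings, so hiding gives $D\le\lambda_H+o(1)$. Apply Lemma VI.1, with $G$ the sure event, and then (2). ∎

**Remark VI.6.** The third commitment protocol in the arXiv version of [1] is stated for a bounded Alice and $h(\delta)<\alpha-\gamma$. Its binding proof bounds the entropy of a sample of $X$, whereas Bob compares the opening with $\widetilde X$. An accepted opening need only be within relative distance about $2\delta$ of $X$. If Alice may choose the errors as a function of $X$, Theorem VI.5 shows that no protocol attains the stated range.

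**Theorem VI.7.** *If $\delta>0$, $\Phi(\delta)>\alpha-\gamma$ and the memory bound is on Alice, no sampling protocol for OT, in either direction, has all three errors $o(1)$.*

*Proof.* Suppose that one does. By continuity, choose $\delta_0<\delta$ and a pair with
$$\mathbb E[\tau-\pi]\le\delta_0,\qquad\mathbb E[\pi(1-\pi)]\le\delta_0(1-\delta_0),\qquad\mathbb E\,h(\tau)>\alpha-\gamma.$$
Use Lemma VI.4. Let $X'$ be obtained from $\widetilde X$ by flipping each bit independently with probability $\delta_0$. Then $(X',\widetilde X)$ is $o(1)$-close to a permitted source.

Alice runs her honest program on $X'$, with her coins included in the index of the mixture. The program reads a set $\mathcal A$ of $o(n)$ positions, so she has room to store $X'^{\mathcal A}$ as well. Let $Q$ consist of her input, her coins, $X'^{\mathcal A}$ and the transcript. She knows $(Q,W)$. We claim that every input bit $B$ of Bob satisfies
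$$I(B;Q,X')\le I(B;Q,W).\tag{5}$$

We include a proof of the channel comparison behind (5), which is from [21]. Write $p*\pi=p(1-\pi)+(1-p)\pi$ and $\psi(p)=\mathbb E\,h(p*\pi)-h(p*\delta_0)$. With $a=(1-2\pi)^2$ and $0<p<1$,
$$\frac{d^2}{dp^2}h(p*\pi)=-\frac4{\ln2}\cdot\frac a{1-a(1-2p)^2}.$$
The last fraction is increasing and convex in $a$, and $\mathbb E\,a\ge(1-2\delta_0)^2$. By Jensen's inequality, $\psi$ is concave.

Condition on $\mathcal A$ and take $j\notin\mathcal A$. Let $\Theta$ consist of $Q$ and any coordinates of $X'$ and $W$ other than the $j$th. Because $Y$ is uniform, $W_j$ arises from $\widetilde X_j$ by drawing a type and flipping the bit with probability $\pi_j$. The randomness that produces $W_j$ and $X'_j$ from $\widetilde X_j$ is independent of $(B,\Theta,\widetilde X_j)$. Hence
$$I(B;W_j\mid\Theta)-I(B;X'_j\mid\Theta)=\mathbb E\,\psi\big(\Pr[\widetilde X_j=1\mid\Theta]\big)-\mathbb E\,\psi\big(\Pr[\widetilde X_j=1\mid\Theta,B]\big)\ge0.$$
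Replacing $X'_j$ by $W_j$ for one $j\notin\mathcal A$ after another proves (5).

We now apply Lemma VI.1 to the source $(X',\widetilde X)$, with $X'$ in the role of $Y$ and $G$ the sure event.

*Alice is the sender.* An unbounded Bob who knows $X'$ obtains both inputs with probability at least $1-D-o(1)$. So (3) forces $D\ge1/2-o(1)$. For a uniform choice bit $C$, Pinsker's inequality gives $I(C;Q,X')=\Omega(1)$. By (5), $I(C;Q,W)=\Omega(1)$, which contradicts security for the receiver.

*Alice is the receiver.* Security against an unbounded sender who knows $X'$ gives $D=o(1)$. So in an execution with choice 0, the bit $S_1$ can be computed from $(Q,X')$ with error $o(1)$. Fano's inequality and (5) give $H(S_1\mid Q,W)=o(1)$. Alice thus learns $S_1$ as well as $S_0$, which contradicts (3). ∎

## VII. Discussion

Each task below is possible when $\alpha-\gamma$ exceeds the listed threshold and impossible when $\alpha-\gamma$ is smaller. The last two rows assume $0<\delta<1/4$.

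| Memory bound | Task | Threshold | Messages |
|---|---|---|---|
| Bob | commitment by Alice | $h(\delta)$ | 1 |
| Bob | OT from Alice to Bob | $h(\delta)$ | 3 |
| Alice | commitment by Alice | $h(2\delta)$ | 2 |
| Alice | OT from Bob to Alice, sampling protocols | $\Phi(\delta)$ | 3 |

Take $\alpha=1$ and $\gamma=1/2$, the example used in [1]. With the bound on Bob, that paper tolerates error rates of about $0.055$ for inefficient OT and $0.041$ for commitment with one challenge. Both figures now become $0.110$, and neither can be raised further.

With the bound on Alice, the rate $\delta=0.054$ separates the two primitives. Since $h(0.108)<0.494$, commitment is possible. Taking $\tau=0.111$ in (1) gives $\Phi(0.054)>0.502$, so no sampling protocol achieves OT. For $0.191\le\delta<1/4$, Lemma II.8 excludes sampling protocols for OT at every $\gamma>0$, while commitment from a uniform source remains possible for all $\gamma<1-h(2\delta)$.

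The results are asymptotic. The block length $b$ grows as the threshold is approached, and we have not optimised the constants.

## VIII. Conclusion

When the memory bound is on the party with the corrupted copy, commitment and OT share the threshold $h(\delta)=\alpha-\gamma$. Both can be achieved throughout the feasible range in polynomial time, with one and three messages respectively. When the bound is on the party with the uncorrupted string, the thresholds differ among sampling protocols.

Three questions remain open.

- Does Theorem VI.7 hold when honest Alice may store an arbitrary $o(n)$-bit function of the source?
- What happens exactly at the two thresholds for a bounded Alice?
- Can the running time be made polynomial in the inverse distance to the threshold?
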